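\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\w{\mathbf{w}}
\def\wb{\bar{\w}}
\def\z{\mathbf{z}}
\def\q{\mathbf{q}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\p{\mathbf{p}}
\def\uu{\mathbf{u}}
\def\av{\mathbf{a}}
\def\cv{\mathbf{c}}
\def\rv{\mathbf{r}}
\def\one{\mathbf{1}}
\def\W{\mathcal{W}}
\def\Z{\mathcal{Z}}
\def\P{\mathcal{P}}
\def\F{\mathcal{F}}
\def\A{\mathcal{A}}
\def\Ex{\mathcal{E}}
\def\ind{\mathbb{I}}
\def\eps{\epsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Imbalanced Data in\\ Group Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

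\begin{document}
\maketitle

\begin{abstract}
We study group distributionally robust optimization (GDRO) when the $i$-th of $m$ distributions supplies a fixed number $n_i$ of samples, and ask which per-group errors $\eps_1\le\cdots\le\eps_m$ one solution can attain. First, for convex Lipschitz losses, we determine the attainable errors up to a constant factor. Imbalance turns out to be free: a stochastic approximation method attains the error $O(\sqrt{\log(2i)/n_i})$ on every group at once, in any dimension and without smoothness. Next, we drop convexity and assume only that some learner has excess risk $\sqrt{d/n}$ on a single distribution. We turn any such learner into a GDRO algorithm that needs $n_i=\widetilde O\big(\eps_i^{-1}(d/\eps_1+\min\{m,d/\eps_1^2\})\big)$ samples, and we prove that $n_i=\Omega(d/(\eps_1\eps_i))$ is necessary in general. The bounds match up to logarithmic factors whenever $m\le d/\eps_1$. They show that without further structure, accuracy on one group is paid for with samples from all the others. Finally, for black-box reductions with equal budgets $n$, the rate $\sqrt{d/n}$ survives up to about $\sqrt{dn}$ groups and no further, and the worst rate over polynomially many groups is $\widetilde\Theta((d/n)^{1/3})$.
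\end{abstract}

\section{Introduction}
Statistical learning usually starts from a single distribution $\P_0$ and seeks a model of small risk,
\[
\min_{\w\in\W}\ \big\{R_0(\w)=\E_{\z\sim\P_0}[\ell(\w;\z)]\big\},
\]
where $\W$ is a class of models and $\ell(\w;\z)$ is the loss of $\w$ on an example $\z\in\Z$. With $n$ samples, the excess risk can typically be brought down to order $1/\sqrt n$. A small risk on $\P_0$ is, however, compatible with poor performance on a subpopulation. Group distributionally robust optimization (GDRO) guards against this by working with $m$ distributions $\P_1,\ldots,\P_m$ \citep{mohri,sagawa} and competing with
\begin{equation}\label{eq:gdro}
v^*=\inf_{\w\in\W}\max_{i\in[m]}\ \big\{R_i(\w)=\E_{\z\sim\P_i}[\ell(\w;\z)]\big\}.
\end{equation}

When every distribution can be sampled at will, the sample complexity of \eqref{eq:gdro} is known up to logarithmic factors for convex losses and for VC classes. Often, though, the data have already been collected, and group $i$ comes with a fixed budget $n_i$, where $n_1\ge\cdots\ge n_m$. The worst-group error is then dictated by $n_m$ and says nothing about the benefit of the larger samples. \citet{source} therefore proposed to seek \emph{distribution-dependent} guarantees. We phrase their goal as a question.
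\begin{quote}
\emph{For which profiles $(\eps_1,\ldots,\eps_m)$ can we find one solution $\wb$ with $R_i(\wb)\le v^*+\eps_i$ for all $i$?}
\end{quote}

The ideal answer is $\eps_i\approx1/\sqrt{n_i}$, the rate that group $i$ would have on its own. For convex risks, \citet{source} obtain $O(\sqrt{n_1\log m}/n_i)$ by non-uniform sampling, and $O((1/n_m+1/\sqrt{n_i})\log m)$ by a mirror-prox method that requires smoothness. Neither rate is ideal for all groups. Moreover, both are measured against a weighted optimal value that can be much larger than $v^*$.

We first settle the question for convex losses. If the domain has diameter $D$ and the gradients are bounded by $G$, then, up to absolute constants, a profile is attainable if and only if there is a probability vector $\pi$ with
\begin{equation}\label{eq:convexregion}
n_i\eps_i^2\ \gtrsim\ D^2G^2+\ln(e/\pi_i),\qquad\forall i\in[m].
\end{equation}
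The algorithm takes only the optimal \emph{value} from the empirical problem. It finds the \emph{model} by one pass of stochastic approximation (SA), with step sizes of order $1/\sqrt{n_i}$ on group $i$.

\subsection{Extension to Arbitrary Learnable Problems}
Is the ideal profile a consequence of learnability alone? We consider the general setting of learning \citep{ssss}, where the loss is bounded and some learner has excess risk $\sqrt{d/n}$ on every single distribution. We assume neither convexity, nor uniform convergence, nor online learnability. The standard reduction trains on fresh data in every round of a game \citep{ahz}, and may need $d/\eps^4$ samples from a group. With $\eps_1=\min_i\eps_i$, our results are as follows.
\begin{itemize}
\item Any such learner yields a GDRO algorithm that attains the profile as soon as
\[
n_i\ \ge\ \widetilde O\left(\frac1{\eps_i}\Big(\frac d{\eps_1}+\min\Big\{m,\frac d{\eps_1^2}\Big\}\Big)\right),\qquad\forall i\in[m].
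\]
This is our main technical result (Theorem~\ref{thm:general}).
\item The condition $n_i\gtrsim d/(\eps_1\eps_i)$ is necessary for every algorithm (Theorem~\ref{thm:frontier}). So for $m\le d/\eps_1$, the attainable profiles are determined up to logarithmic factors. The ideal profile is not among them when the data are strongly imbalanced.
\item For algorithms that use the learner as a black box, both the threshold $m\approx d/\eps$ and the budget $d/\eps^3$ for large $m$ are optimal up to logarithmic factors (Theorem~\ref{thm:blackbox}).
\end{itemize}
For $m\gg d/\eps_1$, we do not know whether the dependence on $m$ is also necessary for unrestricted algorithms.

\section{Related Work}
Learning from several distributions with on-demand sampling goes back to \citet{blum}. For convex GDRO, $O(m(\log m)/\eps^2)$ samples suffice in total, which is nearly optimal \citep{hjz,soma,source}. For VC classes, the open problem of \citet{ahz} was solved by \citet{zzcdl} and \citet{peng}, and \citet{hmq} study the number of sampling rounds. These works minimize the \emph{total} number of samples and let the algorithm decide where to draw them.

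With fixed budgets, the bounds of \citet{mohri} for the worst group depend on the smallest sample. \citet{sagawa} adjust the empirical risks by terms of order $1/\sqrt{n_i}$, and \citet{agarwal} obtain distribution-dependent bounds by rescaling. Such arguments rest on uniform convergence, which fails for convex Lipschitz losses in high dimension \citep{ssss}. The closest work is that of \citet{source}, whose approach was carried over to excess risks by \citet{mero}. In a nonparametric model with a balanced test distribution, \citet{chatterji} prove that undersampling is minimax optimal.

Several of our tools have precedents. Step sizes that depend on the expert are standard in multi-scale online learning \citep{bubeck}. Our resampling scheme combines the Bayesian bootstrap \citep{rubin} with out-of-bag estimation \citep{breiman}; see \citet{dughmi} for the relation between such guarantees and learning from i.i.d.\ samples. Reusing one pool of data across rounds, and the role of $\sum_i\max_tq_{t,i}$, are due to \citet{zzcdl}. They bound this sum for plain Hedge, whereas we modify Hedge with a running maximum, in the spirit of pathwise proofs of Doob's inequalities \citep{acciaio}. Our deviation bound concerns an offset process \citep{liang} and is proved by Lindeberg's replacement method \citep{chatterjee}.

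\section{An SA Approach to GDRO with Fixed Budgets}
In this section, we characterize the attainable profiles for convex losses.

\subsection{Preliminaries}
A \emph{problem} is a triple $(\W,\Z,\ell)$. A \emph{mixture} is a probability distribution over $\W$, and its loss is the expected loss of a model drawn from it. An algorithm \emph{attains} the profile $(\eps_i)$ with budgets $(n_i)$, $n_i\ge1$, if the following holds for all $\P_1,\ldots,\P_m$: it draws at most $n_i$ samples from $\P_i$, and with probability at least $0.9$ it returns a model or a mixture $\wb$ with $R_i(\wb)\le v^*+\eps_i$ for all $i$. We write $\Delta_m$ for the probability simplex, and we assume that all infima and suprema are measurable.

\begin{ass}\label{ass:bounded}
The loss satisfies $0\le\ell(\w;\z)\le1$ for all $\w\in\W$ and $\z\in\Z$.
\end{ass}

\begin{ass}\label{ass:convex}
The domain $\W$ is convex and compact. It carries a distance-generating function $\nu$ that is $1$-strongly convex with respect to a norm $\|\cdot\|$, with $\max_\W\nu-\min_\W\nu\le D^2$. Each $\ell(\cdot;\z)$ is convex and differentiable, with $\|\nabla\ell(\w;\z)\|_*\le G$.
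\end{ass}

The gradient need not be Lipschitz. Let $B_\nu$ be the Bregman distance of $\nu$. Mirror descent starts at $\w_1=\argmin_\W\nu$ and sets $\w_{t+1}=\argmin_{\w\in\W}\{\eta\langle\mathbf g_t,\w\rangle+B_\nu(\w,\w_t)\}$. For any vectors $\mathbf g_t$ and any $\w\in\W$, it satisfies \citep[Lemma~2.1]{nemirovski}
\begin{equation}\label{eq:md}
\sum_t\langle\mathbf g_t,\w_t-\w\rangle\le\frac{D^2}\eta+\frac\eta2\sum_t\|\mathbf g_t\|_*^2 .
\end{equation}
To cover weighted GDRO as well, we allow arbitrary scale factors $p_i>0$ and put $v_p^*=\min_\w\max_ip_iR_i(\w)$. The choice $p_i\equiv1$ gives $v^*$.

\subsection{Mirror Descent with Group-dependent Step Sizes}
Fix $\delta\in(0,1)$ and a positive vector $\pi\in\Delta_m$, and define
\[
N_i=\lfloor n_i/3\rfloor,\qquad a_i=D^2G^2+\ln\frac8{\pi_i\delta},\qquad\alpha_i=\sqrt{a_i/N_i}.
\]
We discard every group with $\alpha_i>1/16$. The guarantee below is trivial for such a group, and removing it cannot increase $v_p^*$.

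Algorithm~\ref{alg:convex} has two phases. The first estimates the optimal value. An empirical minimizer may overfit, but convexity prevents the empirical optimal value from being much too small. The second phase visits the groups in proportion to their budgets, and plays Hedge \citep{freund} against mirror descent. Since $N_i\alpha_i^2=a_i$, the variance that group $i$ contributes does not grow with the imbalance.

\begin{algorithm}[t]
\caption{Mirror Descent for GDRO with Fixed Budgets}\label{alg:convex}
\begin{algorithmic}[1]
\STATE Form the empirical risk $\widehat R_i$ from $N_i$ samples of each $\P_i$
\STATE Set $\hat v=\max\{0,\ \min_{\w}\max_ip_i(\widehat R_i(\w)-\alpha_i)\}$ and $\tau_i=\min\{1,\hat v/p_i+5\alpha_i\}+5\alpha_i$
\STATE Set $T=\sum_iN_i$, $\w_1=\argmin_\W\nu$ and $\q_1\propto\pi$
\FOR{$t=1$ to $T$}
\STATE Draw $i_t$ with $\Pr[i_t=i]=N_i/T$, and a fresh $\z_t\sim\P_{i_t}$ (abort if its budget is spent)
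\STATE Compute $\w_{t+1}$ by mirror descent with $\eta=1/G^2$ and $\mathbf g_t=q_{t,i_t}\alpha_{i_t}\nabla\ell(\w_t;\z_t)$
\STATE Set $h_t=\alpha_{i_t}(\ell(\w_t;\z_t)-\tau_{i_t})$ and $q_{t+1,i}\propto q_{t,i}\exp(h_t\ind[i=i_t])$
\ENDFOR
\RETURN $\wb=\frac1T\sum_{t=1}^T\w_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convex}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:convex}, with probability at least $1-\delta$, Algorithm~\ref{alg:convex} returns $\wb$ with
\[
R_i(\wb)-\frac{v_p^*}{p_i}\le16\sqrt{\frac{D^2G^2+\ln(8/(\pi_i\delta))}{\lfloor n_i/3\rfloor}},\qquad\forall i\in[m].
\]
\end{theorem}

\begin{remark}
With $\pi_i\propto1/i^2$, the rate on group $i$ is $O(\sqrt{\log(2i)/n_i})$. It depends neither on $m$ nor on the sizes of the other groups.
\end{remark}

\paragraph{Comparisons with \citet{source}}
Their mirror-prox rate stops improving once $n_i>n_m^2$, and it needs smooth risks and a regular norm. Their analysis also dictates the scale factors, which increase with $n_i$. Since $v_p^*\ge p_1\min_\w R_1(\w)$, the resulting target $v_p^*/p_m$ for the smallest group can exceed $1$. Theorem~\ref{thm:convex} has none of these restrictions and holds for all scale factors, theirs included. On the other hand, they assume only that the risks are convex, while we assume that the loss is.

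\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:convexlower}
For every integer $k\ge1$, there is a problem satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:convex} with $D^2G^2=k/8$ and with the following property. For all $m$ and all budgets, every attainable profile in $(0,1/16]^m$ satisfies
\[
64\,n_i\eps_i^2\ge D^2G^2\quad\forall i\in[m],\qquad\text{and}\qquad\sum_{i=1}^m\exp(-64\,n_i\eps_i^2)\le2 .
\]
\end{theorem}

\begin{remark}
Taking $\pi_i\propto\exp(-64n_i\eps_i^2)$ shows that \eqref{eq:convexregion} is necessary. Theorem~\ref{thm:convex} shows that it is sufficient.
\end{remark}

\section{GDRO with Fixed Budgets for Arbitrary Learnable Problems}
We now replace convexity with the existence of a single-distribution learner.

\subsection{Preliminaries}
For a finite signed measure $\mu$ on $\Z$, we write $\mu(\w)=\int\ell(\w;\z)\,d\mu(\z)$ and $\Phi(\mu)=\inf_{\w\in\W}\mu(\w)$. The functional $\Phi$ is concave and positively homogeneous. The unit mass at $\z$ is denoted by $\one_\z$.

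\begin{ass}\label{ass:learner}
There are $d\ge1$ and a randomized learner $\A$ with outputs in $\W$ such that, for every distribution $\P$ and every integer $s\ge0$,
\[
\E_{S\sim\P^s}\big[\P(\A(S))\big]\le\Phi(\P)+\sqrt{d/(s+1)} .
\]
\end{ass}

A \emph{black-box reduction} is an algorithm that returns a mixture of outputs of $\A$ on lists of observed examples. The lists may be arbitrarily long and may contain repetitions, and the number of calls is unrestricted.

\subsection{A Reduction with Sample Reuse}
Let $0<\eps_1\le\cdots\le\eps_m\le1$, where each $1/\eps_i$ is an integer. For a large absolute constant $C_0$, define
\begin{gather*}
\Gamma=\frac d{\eps_1},\qquad K=\min\Big\{m,\frac d{\eps_1^2}\Big\},\qquad\Lambda=\Big\lceil4\ln\frac{20md}{\eps_1\delta}\Big\rceil,\\
M=\lceil C_0\Lambda^4(\Gamma+K)\rceil,\qquad N_i=\frac M{\eps_i},\qquad T=\frac\Lambda{\eps_1^2}.
\end{gather*}
We draw one pool $\{\z_{ij}:j\le N_i\}$ from each $\P_i$, and then play a game for $T$ rounds.

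The 1st player calls $\A$ on a small resample of the pool. Let $\rho\in(1/20,1/16)$ solve $\ln(1/\rho)=3-2\rho$. Each selected point is repeated a \emph{geometric} number $k$ of times, where $\Pr[k\ge s]=\rho^s$ for $s=0,1,\ldots$. With this law, the output of $\A$ is good on the points that it did not see, whatever the pool is (Lemma~\ref{lem:oob}).

The 2nd player keeps weights $\q_t$ and their running maxima $\cv_t$. Given gains $h_{t,i}$, it sets
\begin{equation}\label{eq:update}
\tilde q_{t,i}=\frac{q_{t,i}e^{h_{t,i}}}{Z_t},\qquad q_{t+1,i}=\min\Big\{\tilde q_{t,i},\sqrt{\tilde q_{t,i}\,c_{t,i}}\Big\},\qquad c_{t+1,i}=\max\{c_{t,i},q_{t+1,i}\},
\end{equation}
where $Z_t>0$ is the unique number for which $\q_{t+1}\in\Delta_m$. This is Hedge, except that a weight grows more slowly when it sets a new record. The slowdown puts a negative multiple of $\|\cv_{T+1}\|_1$ into the regret (Lemma~\ref{lem:hedge}).

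The difficulty is that $\q_t$ depends on the pool, so the weights of many groups can steer $\A$ into overfitting one group. We show that learnability bounds this overfitting by a fraction of an excess risk (Lemma~\ref{lem:dev}), plus a multiple of $\|\cv_{T+1}\|_1$. The regret bound of the 2nd player absorbs both terms.

\begin{algorithm}[t]
\caption{Reduction with Sample Reuse}\label{alg:general}
{\bf Input}: the pools, and a guess $v\in[0,1]$ of the optimal value
\begin{algorithmic}[1]
\STATE Initialize $\q_1=\cv_1=(1/m,\ldots,1/m)$
\FOR{$t=1$ to $T$}
\STATE For all $i,j$, independently draw a geometric $k_{ij}$ and $B_{ij}\sim\mathrm{Bernoulli}(q_{t,i}\Gamma/M)$
\STATE Let $\w_t$ be the output of $\A$ on a randomly ordered list with $B_{ij}k_{ij}$ copies of each $\z_{ij}$
\STATE For each $i$, with probability $\eps_1^2/\eps_i^2$ draw a fresh \emph{probe} $\z\sim\P_i$ and set $h_{t,i}=\eps_i(\ell(\w_t;\z)-v)$; otherwise set $h_{t,i}=0$
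\STATE Update $\q_t$ and $\cv_t$ according to \eqref{eq:update}
\ENDFOR
\RETURN the uniform mixture $\wb$ of $\w_1,\ldots,\w_T$
\end{algorithmic}
\end{algorithm}

We run Algorithm~\ref{alg:general} for every $v\in\{0,\eps_1,2\eps_1,\ldots,1\}$. All runs share the pools and a reserve of $6\Lambda/\eps_i^2$ probes from each group. A run that exhausts the reserve returns $\w_1$. Finally, we form empirical risks $\widehat R_i$ from $\Lambda/\eps_i^2$ further samples, and return the candidate that minimizes $\max_i(\widehat R_i(\wb)-50\eps_i)$.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:learner}, with probability at least $1-\delta$, this procedure returns $\wb$ with $R_i(\wb)\le v^*+51\eps_i$ for all $i$. Consequently, there is an absolute constant $C$ such that a black-box reduction attains any profile $0<\eps_1\le\cdots\le\eps_m\le1$, with confidence $1-\delta$, whenever
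\[
n_i\ \ge\ \frac C{\eps_i}\Big(\frac d{\eps_1}+\min\Big\{m,\frac d{\eps_1^2}\Big\}\Big)\ln^4\frac{2md}{\eps_1\delta},\qquad\forall i\in[m].
\]
\end{theorem}

\begin{remark}
With equal budgets $n$, the rate is $\widetilde O\big(\sqrt{d/n}+\min\{m/n,(d/n)^{1/3}\}\big)$, compared with $\widetilde O((d/n)^{1/4})$ for training on fresh data. The procedure makes $O(\Lambda/\eps_1^3)$ calls to $\A$.
\end{remark}

\subsection{Lower Bounds}
The first term of Theorem~\ref{thm:general} ties every group to the most accurate one. No algorithm can avoid this.

\begin{theorem}\label{thm:frontier}
Let $d\ge1$ and $0<\eps_1\le\cdots\le\eps_m\le1/9$. If $n_i\le d/(2304\,\eps_1\eps_i)$ for some $i$, then there is a problem satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:learner} on which no algorithm attains the profile.
\end{theorem}

\begin{remark}
For $m\le d/\eps$, the best profiles therefore lie, up to logarithmic factors, in the one-parameter family $\eps_i=\max\{\eps,\ d/(\eps n_i)\}$. The choice $\eps=\sqrt{d/n_m}$ corresponds to undersampling. The choice $\eps=\sqrt{d/n_1}$ gives $\sqrt{dn_1}/n_i$, the rate of non-uniform sampling in \citet{source}. That rate is suboptimal for convex losses, but it cannot be improved over the class of all learnable problems.
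\end{remark}

The second term reflects a real obstacle for black-box reductions.

\begin{theorem}\label{thm:blackbox}
There is an absolute constant $c>0$ with the following property. Let $d\ge100$, $\eps\le1/10$, $\Gamma=d/\eps$ and $m\ge\Gamma$, and suppose that
\[
1\le n\eps\le c\min\Big\{\Big(\frac{m\Gamma^2}{\ln m}\Big)^{1/3},\ \frac\Gamma{\eps\ln m}\Big\}.
\]
Then there are a problem and a learner satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:learner} for which no black-box reduction attains $(\eps,\ldots,\eps)$ with budgets $(n,\ldots,n)$.
\end{theorem}

\begin{remark}
Up to logarithmic factors, $d/\eps^2$ samples per group stop being enough once $m\gg d/\eps$, and $d/\eps^3$ are needed once $m\ge d/\eps^4$. Both statements match Theorem~\ref{thm:general}.
\end{remark}

\section{Analysis}
This section proves the theorems. The supporting lemmas are proved in Appendix~\ref{app}. We often use two facts. First, $e^x\le1+x+x^2$ for $|x|\le1$. Second, if $\E[e^{X_t}\mid\text{past}]\le1$ for all $t$, then Markov's inequality gives
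\begin{equation}\label{eq:super}
\Pr\Big[\sum_{t=1}^TX_t>\lambda\Big]\le e^{-\lambda}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:convex}}
Note that $\sum_ie^{-a_i}\le\delta/8$. We use five events, each of which fails with probability at most $\delta/8$.

\paragraph{The first phase.}
Hoeffding's inequality at an optimal model $\w^*$ gives $\widehat R_i(\w^*)\le R_i(\w^*)+\alpha_i$ for all $i$. Hence $\hat v\le v_p^*$.

For a lower bound on $\hat v$, let $\w^\circ$ attain $v^\circ=\min_\w\max_ip_i(R_i(\w)-5\alpha_i)$. By the minimax theorem, there is $\q\in\Delta_m$ such that $v^\circ=\min_\w F(\w)-5\sum_i\lambda_i\alpha_i$, where $\lambda_i=q_ip_i$ and $F=\sum_i\lambda_iR_i$. Let $\w'$ minimize $F$, and put $\widehat F=\sum_i\lambda_i\widehat R_i$. Convexity of $\widehat F$ and first-order optimality of $\w'$ give
\[
\min_\w\widehat F(\w)\ge\widehat F(\w')-\sum_i\lambda_i\max_\w\big\langle\nabla\widehat R_i(\w')-\nabla R_i(\w'),\ \w'-\w\big\rangle .
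\]
To bound the $i$-th maximum, run mirror descent on the $N_i$ centered gradients at $\w'$, whose norms are at most $2G$. Each of them is independent of the current iterate. So \eqref{eq:md} with the best $\eta$ bounds the expectation of this maximum by $2\sqrt2DG/\sqrt{N_i}\le3\alpha_i$.

A sample from group $i$ changes $\min\widehat F$ by at most $\lambda_i/N_i$. By McDiarmid's inequality, $\min\widehat F\ge\min F-4\sum_i\lambda_i\alpha_i$, except with probability $\exp(-2\min_ia_i)$. Then $\hat v\ge\min\widehat F-\sum_i\lambda_i\alpha_i\ge v^\circ$, which implies
\begin{equation}\label{eq:feasible}
R_i(\w^\circ)\le\tau_i-5\alpha_i,\qquad\forall i.
\end{equation}

\paragraph{The second phase.}
Group $i$ is chosen more than $2N_i$ times with probability at most $e^{-N_i/3}\le e^{-a_i}$. We may therefore analyze the loop as if it never aborted. Since $0\le\tau_i\le2$, we have $|h_t|\le2\alpha_{i_t}\le1$. Comparing the weight of group $i$ with the total weight gives
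\[
\sum_th_t\ind[i_t=i]\le\ln\frac1{\pi_i}+\sum_tq_{t,i_t}\big(h_t+4\alpha_{i_t}^2\big).
\]
By convexity and \eqref{eq:md},
\[
\sum_tq_{t,i_t}\alpha_{i_t}\big(\ell(\w_t;\z_t)-\ell(\w^\circ;\z_t)\big)\le D^2G^2+\frac12\sum_tq_{t,i_t}\alpha_{i_t}^2 .
\]
Combining these two inequalities with \eqref{eq:feasible}, we obtain
\[
\sum_th_t\ind[i_t=i]\le\ln\frac1{\pi_i}+D^2G^2+\sum_t\Big[q_{t,i_t}\alpha_{i_t}\big(\ell(\w^\circ;\z_t)-R_{i_t}(\w^\circ)\big)-\tfrac12q_{t,i_t}\alpha_{i_t}^2\Big].
\]
By Hoeffding's lemma and \eqref{eq:super}, the last sum is at most $\ln(8/\delta)$. So the left side is at most $a_i$ for every $i$.

In the other direction,
\[
\E\big[e^{-h_t\ind[i_t=i]}\mid\text{past}\big]\le\exp\Big(\frac{N_i}T\big[4\alpha_i^2-\alpha_i(R_i(\w_t)-\tau_i)\big]\Big).
\]
Applying \eqref{eq:super} with $\lambda=a_i$, and then Jensen's inequality, we get for all $i$
\[
N_i\alpha_i\big(R_i(\wb)-\tau_i\big)\le\sum_th_t\ind[i_t=i]+5a_i\le6a_i .
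\]
Thus $R_i(\wb)\le\tau_i+6\alpha_i\le v_p^*/p_i+16\alpha_i$.\qed

\subsection{Proof of Theorem~\ref{thm:convexlower}}
Let $\W=[0,1]^k$, with the Euclidean norm and $\nu(\w)=\frac12\sum_x(w_x-\frac12)^2$. An example is $(x,z_0,z_1)\in[k]\times\{0,1\}^2$, and its loss is $z_0(1-w_x)+z_1w_x$. Then $G=1$ and $D^2=k/8$. The loss is linear, so a mixture can be replaced by its mean.

\paragraph{The first condition.}
Let every group except $i$ produce $(1,0,0)$. Draw $\sigma\in\{0,1\}^k$ uniformly and put $\gamma=4\eps_i$. Group $i$ produces $(x,y,1-y)$, where $x$ is uniform and $y=\sigma_x$ with probability $\frac12+\gamma$. Then $R_i(\wb)-v^*=2\gamma U$ with $U=\frac1k\sum_x|\bar w_x-\sigma_x|$.

If two values of $\sigma$ differ in one coordinate, the KL divergence between the laws of the data is at most $16n_i\gamma^2/k$. Suppose that $64n_i\eps_i^2\le k/8$. Then Pinsker's inequality bounds their total variation distance by $1/2$, so $\E[U]\ge1/4$. Hence $U>1/8$ with probability at least $1/7$, and in that case the error exceeds $\eps_i$.

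\paragraph{The second condition.}
Put $\Sigma=\sum_i\exp(-64n_i\eps_i^2)$ and $\pi_i=\exp(-64n_i\eps_i^2)/\Sigma$. Under a reference law, every example has $x=1$ and independent fair bits $z_0,z_1$. Under hypothesis $\sigma\in\{0,1\}$, a group $I\sim\pi$ is drawn, and in that group the mean of $z_\sigma$ is raised by $4\eps_I$. Then $v^*=1/2$. A successful output gives $z_\sigma$ a coefficient of at most $1/4$, and so identifies $\sigma$.

The $\chi^2$-divergence of either hypothesis from the reference law is
\[
\sum_i\pi_i^2\big((1+64\eps_i^2)^{n_i}-1\big)\le1/\Sigma .
\]
The two hypotheses are therefore within total variation distance $1/\sqrt\Sigma$. Success with probability $0.9$ requires $1/\sqrt\Sigma\ge0.8$, so $\Sigma\le2$.\qed

\subsection{Proof of Theorem~\ref{thm:general}}
For $\x\in[0,1]^m$ and an array $o=(o_{ij})$, define
\[
\mu_\x=\sum_i\frac{x_i}{\eps_i}\P_i,\qquad\xi^o_\x=\frac1M\sum_ix_i\sum_{j\le N_i}o_{ij}(\one_{\z_{ij}}-\P_i),\qquad\Ex_\x(\w)=\mu_\x(\w)-\Phi(\mu_\x).
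\]
We omit the superscript when $o\equiv1$. Let $\mathcal N$ be the set of vectors of $m$ nonnegative integers with sum at most $S=\lceil6\Lambda d/\eps_1^2\rceil$. Then
\[
\ln|\mathcal N|\le\min\{m,S\}\ln(m+S)=O(K\Lambda^2).
\]

We need four lemmas. The first controls the loss on unseen points of an arbitrary list.

\begin{lemma}\label{lem:oob}
Fix examples $\z_1,\ldots,\z_N$ and numbers $\gamma_j\in[0,1]$. Independently draw geometric $k_j$ and $B_j\sim\mathrm{Bernoulli}(\gamma_j)$. Let $\w$ be the output of $\A$ on a randomly ordered list with $B_jk_j$ copies of each $\z_j$, and let $o_j=\ind[k_j=0]/(1-\rho)$. Then
\[
\E\sum_j\gamma_jo_j\ell(\w;\z_j)\le\E\,\Phi\Big(\sum_jB_j\one_{\z_j}\Big)+9\sqrt{d\textstyle\sum_j\gamma_j}.
\]
\end{lemma}

The second is a deviation bound. It is linear in $\ln|\F|/M$, whereas a union bound would give $\sqrt{\ln|\F|/(M\eps_1)}$.

\begin{lemma}\label{lem:dev}
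Fix a finite set $\F$ of mixtures, numbers $o_{ij}\in[-2,2]$, $\kappa\in(0,1]$ and $A\ge1$, and vectors $\uu\in\Delta_m$ and $\x\in[0,1]^m$ with $x_i^2\le Au_i$ for all $i$. For $\lambda>0$, with probability at least $1-e^{-\lambda}$, every $\w\in\F$ satisfies
\[
\xi^o_\x(\w)\le\kappa\,\Ex_\uu(\w)+\frac{16A\ln|\F|}{\kappa M}+30\sqrt{\frac{A\Gamma}M}+\|\x\|_2\sqrt{\frac{2\lambda}{M\eps_1}} .
\]
\end{lemma}

The last two provide a small set of competitors and the regret bound of the 2nd player.

\begin{lemma}\label{lem:cover}
There is a set $\F_0$ of at most $|\mathcal N|$ mixtures, not depending on the samples, such that every $\p\in\Delta_m$ has some $\w'\in\F_0$ with $\Ex_\p(\w')\le2$.
\end{lemma}

\begin{lemma}\label{lem:hedge}
For any gains and every $i\in[m]$, the update \eqref{eq:update} satisfies
\[
\sum_{t=1}^Th_{t,i}+\frac{\|\cv_{T+1}\|_1-1}2\le2\ln m+\sum_{t=1}^T\ln\sum_{j=1}^mq_{t,j}e^{h_{t,j}} .
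\]
\end{lemma}

Consider a run with $v\in[v^*,v^*+\eps_1]$. It needs more than $6\Lambda/\eps_i^2$ probes from group $i$ with probability at most $e^{-\Lambda}$, so we analyze it with an unlimited reserve. Write $\cv=\cv_{T+1}$ and define
\[
r_i(\w)=\frac{R_i(\w)-v}{\eps_i},\qquad f(\uu)=\inf_\w\langle\uu,\rv(\w)\rangle,\qquad V=\frac1T\sum_t\langle\q_t,\rv(\w_t)\rangle,\qquad\bar\q=\frac1T\sum_t\q_t .
\]
Then $\Ex_\uu(\w)=\langle\uu,\rv(\w)\rangle-f(\uu)$. The function $f$ is continuous, and $f\le0$ on $\Delta_m$ because $v\ge v^*$. The failure probabilities of all events in this proof add up to at most $20mTe^{-\Lambda}\le\delta$, and we assume that none of them fails.

\paragraph{Step 1: the 2nd player.}
Given the past and $\w_t$, the gain $h_{t,i}\in[-1,1]$ has mean $\eps_1^2r_i(\w_t)$ and second moment at most $\eps_1^2$. Since $T\eps_1^2=\Lambda$, applying \eqref{eq:super} with $\lambda=\Lambda$ gives
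\[
\sum_t\ln\sum_jq_{t,j}e^{h_{t,j}}\le\Lambda(V+2),\qquad\sum_th_{t,i}\ge\Lambda\big(r_i(\wb)-2\big)\quad\forall i.
\]
By Lemma~\ref{lem:hedge},
\begin{equation}\label{eq:step1}
\max_ir_i(\wb)+\frac{\|\cv\|_1}{2\Lambda}\le V+7 .
\end{equation}

\paragraph{Step 2: the 1st player.}
Let $o^t$ be the array $\ind[k_{ij}=0]/(1-\rho)$ of round $t$, and put
\[
Y_t=\frac1M\sum_{i,j}q_{t,i}o^t_{ij}\ell(\w_t;\z_{ij})\in[0,2/\eps_1].
\]
Condition on the pools and the past, and apply Lemma~\ref{lem:oob} with $\gamma_{ij}=q_{t,i}\Gamma/M$. These numbers sum to at most $\Gamma/\eps_1=\Gamma^2/d$. Using concavity of $\Phi$ and dividing by $\Gamma$, we see that the conditional mean of $Y_t$ is at most $\Phi(\mu_{\q_t}+\xi_{\q_t})+9$. By the Hoeffding--Azuma inequality, except with probability $e^{-2\Lambda}$,
\[
\frac1T\sum_tY_t\le\frac1T\sum_t\Phi(\mu_{\q_t}+\xi_{\q_t})+11 .
\]
For each $t$ and $i$, Hoeffding's inequality gives $\sum_jo^t_{ij}\ge N_i-M$, except with probability $e^{-M\eps_i/2}\le e^{-\Lambda}$. Then $\mu_{\q_t}(\w_t)\le Y_t-\xi^{o^t}_{\q_t}(\w_t)+1$. It follows that, simultaneously for all mixtures $\w'$,
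\begin{equation}\label{eq:step2}
V\le\langle\bar\q,\rv(\w')\rangle+12+\frac1T\sum_t\Big(\big|\xi^{o^t}_{\q_t}(\w_t)\big|+\big|\xi_{\q_t}(\w')\big|\Big).
\end{equation}

\paragraph{Step 3: a uniform deviation bound.}
The list of round $t$ can be generated as follows. Draw the multiplicities, and in each group order the points with $k_{ij}\ge1$ at random. Then draw a binomial count $a_{t,i}$ and select the first $a_{t,i}$ of these points. Let $\omega_t$ consist of the multiplicities, these orders, and the random seeds of the final shuffle and of $\A$. It is independent of the pools, and $\q_t$ affects $\w_t$ only through $\av_t$.

Let $\F_t$ be the set of outputs obtained from $\omega_t$ as the count vector ranges over $\mathcal N$. The conditional mean of $\sum_{ij}B_{ij}$ is at most $d/\eps_1^2\le S/6$. So a Chernoff bound gives $\av_t\in\mathcal N$, and hence $\w_t\in\F_t$, except with probability $2^{-S}\le e^{-\Lambda}$. Given $\omega_t$ and the points with $k_{ij}\ge1$, both $\F_t$ and $o^t$ are fixed. The points with $o^t_{ij}\ne0$ remain independent, with their original laws. Thus Lemma~\ref{lem:dev} applies to $(\F_t,\pm o^t)$. It also applies to $(\F_0,\pm o^0)$ with $o^0\equiv1$.

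Let $L=\lceil\log_2m\rceil+1\le\Lambda$. Let $\mathcal D$ consist of $0$ and the powers of two in $[1/(4mT),1]$. For $\y\in\mathcal D^m$ with $\|\y\|_1\le1$, fix a maximizer $\uu(\y)$ of $f$ over $\{\uu\in\Delta_m:\uu\ge\y\}$, and let $\|\y\|_0$ be the size of the support of $\y$. For $\x\in\mathcal D^m$ that vanishes outside this support, put $A(\x,\y)=\max\{1,\max_{i:y_i>0}x_i^2/y_i\}$.

At most $(m|\mathcal D|^2)^s\le e^{O(\Lambda s)}$ such pairs $(\x,\y)$ have $\|\y\|_0=s$. We apply Lemma~\ref{lem:dev} to each of them, with $\uu=\uu(\y)$, $\kappa=1/(2L)$, and $\lambda$ a large constant multiple of $\Lambda s$. Recall that $M\ge C_0\Lambda^4(\Gamma+K)$, and in particular $M\eps_1\ge C_0\Lambda^4$. If $C_0$ is large enough, then except with probability $(T+1)e^{-\Lambda}$,
\begin{equation}\label{eq:uniform}
\big|\xi^{o^t}_\x(\w)\big|\le\frac{\Ex_{\uu(\y)}(\w)}{2L}+\frac{A(\x,\y)+\|\y\|_0\|\x\|_\infty}{72\Lambda}
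\end{equation}
for all such pairs, all $t\in\{0,\ldots,T\}$ and all $\w\in\F_t$.

\paragraph{Step 4: decomposition by scales.}
Since $1/m\le c_i\le1$, the sets $I_l=\{i:2^{-l}<c_i\le2^{1-l}\}$, $l\in[L]$, partition $[m]$. Define $\y^l$ to vanish outside $I_l$, and for $i\in I_l$ let $y^l_i$ be the power of two in $(\bar q_i/4,\bar q_i/2]$. Because $\bar q_i\ge1/(mT)$, we have $\y^l\in\mathcal D^m$. Put
\[
\bar\uu=\frac1L\sum_{l=1}^L\uu(\y^l),\qquad\p=\frac23\bar\q+\frac13\bar\uu .
\]
For every $l$ we have $\p\ge\y^l$, and hence $f(\uu(\y^l))\ge f(\p)$.

Fix $t$ and $l$. For $i\in I_l$, let $x_i^+$ be the least power of two that is at least $\max\{q_{t,i},y^l_i\}$. The restriction of $\q_t$ to $I_l$ is a convex combination of vectors $\x$ supported in $I_l$ with $x_i\in\{0,x_i^+\}$. Each such $\x$ lies in $\mathcal D^m$ and satisfies
\[
A(\x,\y^l)\le1+16\sum_{i\in I_l}\frac{q_{t,i}^2}{\bar q_i},\qquad\|\y^l\|_0\|\x\|_\infty\le|I_l|\,2^{1-l}\le2\sum_{i\in I_l}c_i .
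\]
The left side of \eqref{eq:uniform} is convex and subadditive in $\x$. Summing over $l$, we obtain for $\w\in\F_t$
\[
\big|\xi^{o^t}_{\q_t}(\w)\big|\le\frac{\langle\bar\uu,\rv(\w)\rangle-f(\p)}2+e_t,\qquad e_t=\frac1{72\Lambda}\Big(L+16\sum_i\frac{q_{t,i}^2}{\bar q_i}+2\|\cv\|_1\Big).
\]
The same bound holds for $|\xi_{\q_t}(\w)|$ with $\w\in\F_0$. Since $\frac1T\sum_tq_{t,i}^2\le c_i\bar q_i$, the average of $e_t$ is at most $1+\|\cv\|_1/(4\Lambda)$.

\paragraph{Step 5: combining the bounds.}
By Lemma~\ref{lem:cover}, choose $\w'\in\F_0$ with $\langle\p,\rv(\w')\rangle\le f(\p)+2$. We substitute Step~4 into \eqref{eq:step2} and use $\bar\q+\bar\uu/2=3\p/2$ and $f(\p)\le0$:
\[
V\le\frac32\langle\p,\rv(\w')\rangle-f(\p)+\frac12\langle\bar\uu,\rv(\wb)\rangle+14+\frac{\|\cv\|_1}{2\Lambda}\le\frac12\max_ir_i(\wb)+17+\frac{\|\cv\|_1}{2\Lambda}.
\]
The last term cancels against \eqref{eq:step1}, which leaves $\max_ir_i(\wb)\le48$. So this run satisfies $R_i(\wb)\le v^*+49\eps_i$ for all $i$.

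By Hoeffding's inequality, $|\widehat R_i-R_i|\le\eps_i$ for all $i$ and all $1/\eps_1+1$ candidates, except with probability $2m(1/\eps_1+1)e^{-2\Lambda}$. The run above then has score at most $v^*$. Hence the selected candidate satisfies $R_i\le v^*+51\eps_i$ for all $i$.

The procedure uses $M/\eps_i+7\Lambda/\eps_i^2=O(M/\eps_i)$ samples from $\P_i$. For the second claim, apply the first with $1/\lceil51/\eps_i\rceil$ in place of $\eps_i$.\qed

\subsection{Proof of Theorem~\ref{thm:frontier}}
The problem is classification with an option to abstain. Put $k=2n_i$, $\eta=2\eps_1$, $\beta=9\eps_i$ and $\theta=\eta/\beta$. Let $\Z=\{\star\}\cup([k]\times\{0,1\})$ and $\W=\{0,1\}^k\cup\{\perp\}$, with
\[
\ell(\perp;\z)=\eta,\qquad\ell(\w;\star)=0,\qquad\ell(\w;(x,y))=\beta\,\ind[w_x\ne y]\qquad(\w\ne\perp).
\]

\paragraph{The learner.}
Given $s$ examples, let $s'=\lfloor s/2\rfloor$. If $s'\le k/\theta$, output $\perp$. Its excess risk is at most $\eta\le\sqrt{\beta\eta k/\max\{s',1\}}$. Otherwise, fit the majority label at each $x$ on $s'$ examples. Output this classifier if its error rate on another $s'$ examples is at most $\theta$, and output $\perp$ if not.

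To analyze the second case, let $a_x\ge b_x$ be the masses of the two labels at $x$, and let $g_x=\sqrt{a_x}-\sqrt{b_x}$. The best error rate is $e^*=\sum_xb_x$. By a Chernoff bound, the majority at $x$ is wrong or tied with probability at most $(1-g_x^2)^{s'}$. So the error rate $\hat e$ of the fitted classifier satisfies
\[
\E[\hat e]-e^*\le\sum_xg_x\big(g_x+2\sqrt{b_x}\big)\exp(-s'g_x^2)\le k/s'+\sqrt{ke^*/s'}.
\]
Hence $\E\min\{\hat e,\theta\}-\min\{e^*,\theta\}\le k/s'+\sqrt{k\theta/s'}$.

Let $g=|\hat e-\theta|$. By Chebyshev's inequality, the final test errs with probability at most $\min\{1,(\theta+g)/(s'g^2)\}$. It therefore adds at most $\beta(\sqrt{\theta/s'}+1/s')$ to the risk. Since $k/s'\le\theta$, the total excess risk is at most $4\sqrt{\beta\eta k/s'}$. Finally, $\max\{s',1\}\ge(s+1)/4$ and $64\beta\eta k=2304\,n_i\eps_1\eps_i\le d$, so Assumption~\ref{ass:learner} holds.

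\paragraph{The hard instance.}
Let $\P_i$ be uniform on the graph of a uniformly random labeling of $[k]$, and let all other groups produce $\star$. Then $v^*=0$. An output with $R_1\le\eps_1$ puts weight at most $1/2$ on $\perp$. At least half of the labels are unobserved, and flipping all of them preserves their conditional law. So with probability at least $1/2$, the classifiers in the output have average error rate at least $1/4$. In that case $R_i\ge\beta/8>\eps_i$.\qed

\subsection{Proof of Theorem~\ref{thm:blackbox}}
Put $d_0=d/100$, $J=m-1$, $r=\lceil20n\eps\rceil$, $\beta=9\eps^2r/d_0$ and $\gamma=\beta\ln(eJ)$. If $c$ is small enough, the hypothesis implies
\begin{equation}\label{eq:bb}
\gamma\le1/2\qquad\text{and}\qquad r+\gamma r^2/d_0+1\le J/2 .
\end{equation}
The examples are $\star$ and $x_t,y_t$ for $t\in[J]$. The class contains a model $\w^*$ of zero loss and, for nonempty $U\subseteq[J]$, models $\w_U$ and $\w'_U$ with
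\[
\ell(\w_U;\z)=\min\Big\{1,\ \frac{d_0}{|U|}+\beta\,\ind\big[\z\in\{y_t\}_{t\in U}\big]\Big\},\qquad\ell(\w'_U;\z)=\ind\big[\z\in\{x_t\}_{t\in U}\big].
\]

\paragraph{The learner.}
On the empty list, it outputs $\w'_{[J]}$. Given $s\ge1$ examples, let $j=\lceil\sqrt{d_0s}\rceil$ and $s'=\lceil\gamma s\rceil$. Let $X$ be the set of $t$ for which $x_t$ occurs. Let $H$ be the set of $t$ for which $y_t$ occurs among the first $s'$ examples. The learner follows the first rule that applies:
\begin{enumerate}
\item If $|X|>r$, output $\w^*$.
\item If $s>r^2/d_0$, output $\w'_{[J]\setminus X}$.
\item If $|X\setminus H|\ge j$, output $\w_U$ for some $U\subseteq X\setminus H$ of size $j$.
\item Output $\w'_{[J]\setminus(X\cup H)}$.
\end{enumerate}

Append a test example to the sample. Rule~2 loses only if the test example is an $x_t$ that occurs once and at most $r+1$ distinct $x_t$ occur in total. By exchangeability, this has probability at most $(r+1)/(s+1)\le2\sqrt{d_0/s}$. The same argument, applied to the last $s-s'+1\ge s/2$ examples and to indices outside $H$, bounds the contribution of Rule~4 by $2j/s$.

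For Rule~3, the largest mass of a point $y_t$ with $t\notin H$ exceeds $u$ with probability at most $Je^{-s'u}$. Its mean is thus at most $\ln(eJ)/s'$, and Rule~3 contributes at most $d_0/j+j/s$. For each $s$, either Rule~2 or Rules~3 and~4 are in play. So the expected risk is at most $7\sqrt{d_0/s}\le\sqrt{d/(s+1)}$, and Assumption~\ref{ass:learner} holds.

\paragraph{The hard instance.}
Group $t\le J$ always produces $y_t$. Group $m$ produces a uniform $x_t$ with probability $10\eps$, and $\star$ otherwise. Then $v^*=0$. With probability at least $1/2$, the set $X_0$ of indices of observed $x_t$ has size at most $r$. By \eqref{eq:bb}, every model that a reduction can then obtain is either $\w_U$ with $U\subseteq X_0$, or $\w'_U$ with $|U|\ge J/2$.

Suppose that a mixture of such models has all risks at most $\eps$. Each $\w'_U$ has risk at least $5\eps$ on group $m$, so these models have total weight at most $1/5$. Likewise, the models $\w_U$ with $|U|<d_0/(4\eps)$ have total weight at most $1/4$. More than half of the weight is therefore on models $\w_U$ with $|U|\ge d_0/(4\eps)$. This gives $\sum_{t\in X_0}R_t\ge\beta d_0/(8\eps)>r\eps$, a contradiction.\qed

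\section{Conclusion}
We asked what each group can be promised when the sample budgets of GDRO are fixed. For convex losses, every group keeps its own rate up to a necessary logarithmic term, and our characterization is tight up to constants. For arbitrary learnable problems with $m\le d/\eps_1$, the condition is $n_i\eps_i\eps_1\gtrsim d$ up to logarithmic factors, and a black-box reduction achieves it. Two questions remain for larger $m$. Our bounds for black-box reductions do not match when $d/\eps\ll m\ll d/\eps^4$. We also do not know whether an unrestricted algorithm can reduce the dependence on $m$ to a polylogarithmic one.

\appendix
\section{Supporting Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:oob}}
First let all $\gamma_j=1$ and $N\ge1$. Write $\Phi(\x)=\Phi(\sum_jx_j\one_{\z_j})$ and $\ell_j=\ell(\w;\z_j)$. Put $\theta=\rho/(1-\rho)>1/19$, which is the mean of $k_j$. We couple the multiplicities in two ways with a vector of independent standard exponential variables. In both couplings, this vector is independent of $\w$ given the multiplicities.

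In the first coupling, $k_j$ is Poisson with mean $\theta x_j$ given $x_j$. Then $k_j$ is geometric, and $\E[x_j\mid k_j]=(1-\rho)(k_j+1)$. Given $\x$, the list consists of $s\sim\mathrm{Poisson}(\theta\|\x\|_1)$ independent draws from $\sum_jx_j\one_{\z_j}/\|\x\|_1$. Since $\E[1/(s+1)\mid\x]\le1/(\theta\|\x\|_1)$, Assumption~\ref{ass:learner} and Jensen's inequality give
\begin{equation}\label{eq:first}
\E\sum_jx_j\ell_j\le\E\,\Phi(\x)+\sqrt{dN/\theta}.
\end{equation}

For the second coupling, let $b=\ln(1/\rho)=3-2\rho$ and $\alpha=2(1-\rho)/b\in(0,1)$. If $x'_j<b$, set $k_j=0$. Otherwise, with probability $\alpha$ set $k_j=\lfloor x'_j/b\rfloor$, and with probability $1-\alpha$ draw $k_j$ from the geometric law conditioned on $k_j\ge1$. Again $k_j$ is geometric. The remainder $x'_j-b\lfloor x'_j/b\rfloor$ is independent of $\lfloor x'_j/b\rfloor$ and has mean $1-b\theta$. So for $s\ge1$,
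\[
\E[x'_j\mid k_j=s]=\alpha(bs+1-b\theta)+(1-\alpha)(1+b)=2(1-\rho)(s+1).
\]
Thus $2\E[x_j\mid k_j]-\E[x'_j\mid k_j]$ vanishes when $k_j\ge1$. Its mean is $1$, so it equals $o_j$.

Because $\w\in\W$, we always have $\sum_jx'_j\ell_j\ge\Phi(\x')$. Moreover, $\x'$ has the same law as $\x$. By \eqref{eq:first} and concavity,
\[
\E\sum_jo_j\ell_j=2\,\E\sum_jx_j\ell_j-\E\sum_jx'_j\ell_j\le\E\,\Phi(\x)+2\sqrt{dN/\theta}\le\Phi\Big(\sum_j\one_{\z_j}\Big)+9\sqrt{dN}.
\]

For general $\gamma_j$, condition on $(B_j)$ and apply this bound to the points with $B_j=1$; it is trivial if there are none. When $k_j=0$, the output does not depend on $B_j$, so $\E[B_jo_j\ell_j]=\gamma_j\E[o_j\ell_j]$. Jensen's inequality for the square root completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:dev}}
Put $b=8A/(\kappa^2M)$ and $\gamma_i=u_i/(bM)$. Then $\sum_i\gamma_i\le1$ and $\bar N:=\sum_iN_i\gamma_i\le1/(b\eps_1)$. Draw independent $B_{ij}\sim\mathrm{Bernoulli}(\gamma_i)$ and set $\hat\mu=b\sum_{ij}B_{ij}\one_{\z_{ij}}$, so that $\E[\hat\mu]=\mu_\uu$.

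\paragraph{The empirical optimal value is not too small.}
Apply Lemma~\ref{lem:oob} to the pools with probabilities $\gamma_i$. Denote its output by $\w$ and its array by $o'$. When $o'_{ij}\ne0$, the output is independent of $\z_{ij}$. After averaging over the pools, the left side of that lemma is therefore
\[
\E\sum_i\gamma_iR_i(\w)\sum_jo'_{ij}\ \ge\ \frac{\Phi(\mu_\uu)}b-\sum_i\gamma_i\,\E\Big|\sum_j(o'_{ij}-1)\Big|\ \ge\ \frac{\Phi(\mu_\uu)}b-\sqrt{\bar N}.
\]
Here we used $\Var(o'_{ij})\le1$ and $\sum_i\gamma_i\sqrt{N_i}\le\sqrt{\bar N}$. Hence
\begin{equation}\label{eq:value}
\Phi(\mu_\uu)-\E\,\Phi(\hat\mu)\le10\,b\sqrt{d\bar N}\le10\sqrt{b\Gamma}.
\end{equation}

\paragraph{Replacing the noise.}
Let $X$ take values in an interval of length $1$. Then $\psi(t)=\ln\E e^{tX}$ satisfies $|\psi'''|\le\psi''$, so $e^{-t}\psi''(0)\le\psi''(t)\le e^t\psi''(0)$ for $t\ge0$. By Taylor's formula,
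\begin{equation}\label{eq:selfconc}
\tfrac1e\Var(X)\le\ln\E e^X-\E X\le(e-2)\Var(X)\le\tfrac2e\Var(X).
\end{equation}
Define $\Psi(\mu)=2b\ln\sum_{\w\in\F}\exp(-\mu(\w)/(2b))$, and consider the centered random measures
\[
X_{ij}=-\frac{x_io_{ij}}{\kappa M}(\one_{\z_{ij}}-\P_i),\qquad X'_{ij}=b(B_{ij}\one_{\z_{ij}}-\gamma_i\P_i).
\]
Both take values in $[-b,b]$ at every $\w$. We claim that replacing one $X_{ij}$ with $X'_{ij}$ in $\Psi(\mu_\uu+\sum_{ij}X_{ij})$ cannot decrease the expectation, whichever other terms have already been replaced.

Condition on the sum $\mu$ of $\mu_\uu$ and the other terms. Let $\Var_\mu$ denote variance over $\w\in\F$ drawn with probability proportional to $\exp(-\mu(\w)/(2b))$, and put $\sigma^2=\E\,\Var_\mu(\ell(\w;\z_{ij})-R_i(\w))$. Since $\one_{\z_{ij}}-\P_i$ is centered and independent of $B_{ij}$,
\[
\E\,\Var_\mu\big(X'_{ij}(\w)\big)\ge b^2\gamma_i\sigma^2=\frac{8Au_i}{\kappa^2M^2}\,\sigma^2\ge2\,\E\,\Var_\mu\big(X_{ij}(\w)\big).
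\]
Now apply \eqref{eq:selfconc} to $\Psi(\mu+X_{ij})-\Psi(\mu)$ and to $\Psi(\mu+X'_{ij})-\Psi(\mu)$. The first-order terms have mean zero, so the claim follows.

After all replacements, the argument of $\Psi$ is $\hat\mu$. Therefore
\[
\E\max_{\w\in\F}\Big[\frac{\xi^o_\x(\w)}\kappa-\mu_\uu(\w)\Big]\le\E\,\Psi\Big(\mu_\uu+\sum_{ij}X_{ij}\Big)\le\E\,\Psi(\hat\mu)\le2b\ln|\F|-\E\,\Phi(\hat\mu).
\]
Together with \eqref{eq:value}, this gives
\[
\E\max_{\w\in\F}\big[\xi^o_\x(\w)-\kappa\Ex_\uu(\w)\big]\le\kappa\big(2b\ln|\F|+10\sqrt{b\Gamma}\big)\le\frac{16A\ln|\F|}{\kappa M}+30\sqrt{\frac{A\Gamma}M}.
\]
Changing $\z_{ij}$ changes the maximum by at most $2x_i/M$. The squares of these bounds sum to at most $4\|\x\|_2^2/(M\eps_1)$, and McDiarmid's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:cover}}
For a count vector $\av$, let the mixture $\w_\av$ be the law of the output of $\A$ on a randomly ordered list with $a_i$ independent examples from each $\P_i$. Put $\F_0=\{\w_\av:\av\in\mathcal N\}$.

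Given $\p$, let $\zeta=\sum_ip_i/\eps_i\le1/\eps_1$, and draw independent $a_i\sim\mathrm{Poisson}(\Gamma p_i/\eps_i)$. The list then consists of $\mathrm{Poisson}(\Gamma\zeta)$ independent draws from $\mu_\p/\zeta$. As in the derivation of \eqref{eq:first},
\[
\E\,\Ex_\p(\w_\av)\le\zeta\sqrt{d/(\Gamma\zeta)}\le1 .
\]
By Markov's inequality, $\av\in\mathcal N$ with probability at least $1/2$. Since $\Ex_\p\ge0$, some $\av\in\mathcal N$ has $\Ex_\p(\w_\av)\le2$.\qed

\subsection{Proof of Lemma~\ref{lem:hedge}}
Whether or not $\tilde q_{t,i}$ exceeds $c_{t,i}$, the update \eqref{eq:update} gives
\begin{equation}\label{eq:identity}
\frac{q_{t,i}e^{h_{t,i}}}{Z_t}=q_{t+1,i}\,\frac{c_{t+1,i}}{c_{t,i}} .
\end{equation}
Taking logarithms and summing over $t$, we get $\sum_th_{t,i}\le2\ln m+\sum_t\ln Z_t$.

Let $s_t=\|\cv_{t+1}\|_1-\|\cv_t\|_1\in[0,1]$. The right side of \eqref{eq:identity} is at least $q_{t+1,i}+c_{t+1,i}-c_{t,i}$. Summing over $i$ gives $\sum_iq_{t,i}e^{h_{t,i}}\ge Z_t(1+s_t)$. Since $\ln(1+s_t)\ge s_t/2$ and $\sum_ts_t=\|\cv_{T+1}\|_1-1$, the lemma follows.\qed

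\end{document}
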